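\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Online Learning from Nearly Uniform Partial Labels Needs Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nearly Uniform Partial Labels Need Quadratic Memory}
\institute{}
\maketitle

\begin{abstract}
This paper studies how much memory an online algorithm needs to learn a multiclass linear classifier from random partial labels. If the wrong candidates are drawn exactly uniformly, a Perceptron with one weight matrix is enough. We prove that an arbitrarily small instance-dependent bias changes this. Fix $K\ge3$ classes, a candidate set size between $2$ and $K-1$, and $\epsilon>0$. Let the probabilities of the candidate sets differ by factors of at most $1+\epsilon$. An environment that sees the learner's memory can then present instances in $\R^d$ with margin $\Omega(1/\sqrt d)$ on which any learner with $d^{2-\alpha}$ bits errs at a constant rate for $\exp(d^{\Omega(\alpha)})$ rounds. With $O(d^2\log^2d)$ bits, $O(d\log d)$ mistakes suffice. The lower bound is unconditional. It rules out polynomial mistake bounds for Max Perceptron, Max Pegasos and every other algorithm of comparable memory. It also shows that ambiguity degree $1/(K-1)$ is the threshold for learning with nearly linear memory.
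\end{abstract}

\section{Introduction}
In classification with partial labels, each training instance comes with a set of candidate labels, one of which is correct. The other candidates are called distractors. They come from an imperfect annotator, and the learner usually has only a rough idea of how they are generated.

One family of methods tries to identify the correct candidate, either by Expectation-Maximization \cite{Jin} or by trusting the candidate with the highest score \cite{Nguyen}. Another averages over the candidates to obtain a convex problem \cite{Cour}. A third assumes that the distractors follow a known law, often the uniform one, and corrects the loss accordingly \cite{Cid,Feng}. In practice the distractors depend on the instance \cite{Xu}. The standard assumption that allows this bounds the \emph{ambiguity degree}, the largest probability with which a given wrong label is a candidate \cite{Cour}. Any ambiguity degree below one is statistically sufficient for learning \cite{Liu}.

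Bhattacharjee and Manwani \cite{BM} introduced four online algorithms for partial labels: Avg Perceptron, Max Perceptron, Avg Pegasos and Max Pegasos. Each keeps a single weight matrix. They bounded the mistakes of Avg Perceptron when the \emph{average} score of the candidates exceeds all other scores. This does not follow from linear separability of the true labels, and they left the analysis of the Max algorithms open. Their experiments used uniform distractors. Online learnability from set-valued feedback has since been characterized \cite{Raman}, without limits on the resources of the learner.

The main attraction of a Perceptron is that it need not store the data, so we ask what \emph{any} algorithm with small memory can achieve. Raz \cite{Raz} showed that learning parities requires quadratic memory or exponentially many examples. That result and its extensions \cite{GRT} rely on very small correlations between concepts. For a fixed number of margin halfspaces, the available results point the other way: intersections are learnable in quasi-polynomial time \cite{KS}, and no superpolynomial statistical query lower bound is known \cite{DMRT}. Over the reals, quadratic memory is needed to fit a training set in one pass \cite{DKS}. Subquadratic memory also slows down regression \cite{SSV} and convex optimization \cite{MSSV}, and feasibility problems suffer exponential slowdowns at exponentially small accuracy \cite{YB}. Lower bounds for online learning with restricted predictors \cite{HLM} let the adversary select the feedback. None of these results covers random partial labels.

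We show that the success of small-memory algorithms on uniform distractors depends on exact uniformity. The contributions are the following.
\begin{enumerate}
\item For distractors that are arbitrarily close to uniform, we prove that a learner with $d^2/(Ck^8)$ bits can be forced to err at a constant rate for $e^k$ rounds (Theorem~\ref{thm:main}). This holds already for three classes and one distractor.
\item We place this bound between two upper bounds, both obtained by standard methods. Exactly uniform distractors need only nearly linear memory (Theorem~\ref{thm:uniform}). Nearly quadratic memory handles every ambiguity degree below one (Theorem~\ref{thm:halving}). The memory threshold in our lower bound is therefore optimal up to logarithmic factors.
\item We deduce that the Max algorithms of \cite{BM}, run in finite precision, have no polynomial mistake bound. We also locate the threshold for learning with nearly linear memory at ambiguity degree $1/(K-1)$ (Corollary~\ref{cor:threshold}).
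\end{enumerate}

The lower bound draws on several earlier ideas. Concentration of measure produces adversarial examples \cite{MDM} and forces robust interpolators to be large \cite{BS}. Instance-dependent noise can defeat convex surrogate losses \cite{DGT}. A process can be replaced by a Markov process with the same one-time marginals \cite{Gyongy}. What is new here, to our knowledge, is a way to replay a fixed pool of examples so that it imitates fresh random labels for any learner with small memory.

\section{Multiclass Classification Using Random Partial Labels}
Let $K\ge3$ and $[K]=\{1,\dots,K\}$. Instances lie in the unit ball of $\R^d$. The target is a matrix $W^*\in\R^{d\times K}$ with columns $\mathbf w^*_1,\dots,\mathbf w^*_K$ and $\|W^*\|\le1$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\e_c$ is the $c$th basis vector of $\R^K$.

\begin{definition}[Linear Separability of the True Labels]
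Let $0<\gamma\le1$. An instance $\x$ has margin $\gamma$ and true label $y$ if $\mathbf w^*_y\cdot\x\ge\mathbf w^*_c\cdot\x+\gamma$ for all $c\ne y$.
\end{definition}
If the candidate sets contain the true labels, such instances are max linearly separable in the sense of \cite{BM}.

\begin{definition}[Annotator]
An annotator assigns to each instance $\x$ a distribution $q(\cdot\mid\x)$ on the subsets of $[K]$ that contain its true label $y$. Its ambiguity degree $\rho$ is the supremum of $\Pr(c\in Y\mid\x)$ over all $\x$ and all $c\neq y$. For $2\le s\le K-1$, the annotator is $(s,\epsilon)$-uniform if it only produces sets of size $s$, and
\[
q(Y\mid\x)\le(1+\epsilon)\,q(Y'\mid\x)
\]
for all sets $Y,Y'$ of size $s$ that contain $y$.
\end{definition}
The case $\epsilon=0$ is the protocol used in the experiments of \cite{BM}. An $(s,\epsilon)$-uniform annotator has $\rho\le(1+\epsilon)\frac{s-1}{K-1}$. For $\epsilon\le1$ it also has $\rho\le1-\frac1{2K}$.

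In round $t$, the environment presents an instance $\x^t$ with margin $\gamma$ and true label $y^t$. The learner predicts $\hat y^t$ and then receives a fresh sample $Y^t\sim q(\cdot\mid\x^t)$. The target and the annotator are fixed in advance, and the environment may stop at any time. We count two kinds of mistakes,
\[
M=\sum_t\mathbb I_{\{\hat y^t\ne y^t\}},\qquad M_A=\sum_t\mathbb I_{\{\hat y^t\notin Y^t\}} .
\]
A wrong prediction falls outside $Y^t$ with probability at least $1-\rho$. Hence
\begin{equation}\label{eq:two}
(1-\rho)\,\E[M]\le\E[M_A]\le\E[M].
\end{equation}

\begin{definition}[Learner With $S$ Bits of Memory]
Between rounds, the learner keeps only a state in $\{0,1\}^S$. Its predictions and updates are arbitrary measurable functions of the state, the round number, the data of the current round and fresh random bits. The environment may look at the state before choosing an instance.
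\end{definition}
Computation within a round is unlimited. The state of a deterministic learner is a function of the past examples, so for such a learner this is the usual adaptive environment. For randomized learners it is similar to the white-box model of streaming \cite{Ajtai}.

\section{Multiclass Perceptron Using Uniform Partial Labels}
Uniform distractors can be removed in expectation. Let $\mathbf 1_Y$ be the indicator vector of $Y$, and define
\[
\mathbf b(Y)=\frac{(K-1)\mathbf 1_Y-(s-1)\mathbf 1_{[K]}}{K-s}.
\]
An $(s,0)$-uniform annotator gives $\E[\mathbf b(Y)\mid\x]=\e_y$. Algorithm~\ref{alg:debiased} uses this estimate in the Perceptron update, as is done for corrected losses \cite{Cid} and for bandit feedback \cite{Banditron}.

\begin{algorithm}
\caption{Debiased Perceptron}\label{alg:debiased}
\begin{algorithmic}
\STATE Set $W^1=0$
\FOR{$t=1$ to $T$}
\STATE Receive $\x^t$
\STATE Form $\tilde\x^t$ by rounding each coordinate toward zero to a multiple of $\gamma/(4\sqrt d)$
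\STATE Predict $\hat y^t=\argmax_{c}\mathbf w^t_c\cdot\tilde\x^t$ and receive $Y^t$
\STATE $W^{t+1}=W^t+\tilde\x^t\,(\mathbf b(Y^t)-\e_{\hat y^t})^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mistake Bound Analysis}
\begin{theorem}[Mistake Bound Under Uniform Distractors]\label{thm:uniform}
Suppose the annotator is $(s,0)$-uniform and there are at most $T$ rounds. Then Algorithm~\ref{alg:debiased} uses $O(Kd\log(KdT/\gamma))$ bits and satisfies $\E[M]\le2K\sqrt T/\gamma$.
\end{theorem}
Appendix~\ref{app:uniform} contains the proof. For fixed $K$ and margin of order $1/\sqrt d$, the error rate falls below any given constant after $O(d)$ rounds.

\section{Online Multiclass Learning Using Nearly Uniform Partial Labels}
If the annotator is unknown, the learner can store its mistakes and apply the halving method \cite{Littlestone}. Let $\cW$ be a $\gamma/8$-net of the unit ball of $\R^{d\times K}$ with at most $(17/\gamma)^{dK}$ elements. Let $\tilde\x$ now denote the point nearest to $\x$ in a $\gamma/8$-net of the unit ball of $\R^d$ with at most $(17/\gamma)^d$ elements. Both nets lie inside the balls. The \emph{vote} of $W\in\cW$ on $\x$ is $\argmax_c\mathbf w_c\cdot\tilde\x$, with ties broken in a fixed way.

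\begin{algorithm}
\caption{Halving With Stored Mistakes}\label{alg:halving}
\begin{algorithmic}
\STATE Start with an empty list of examples
\FOR{$t=1,2,\dots$}
\STATE Keep those $W\in\cW$ whose vote is a candidate on every stored example
\STATE Receive $\x^t$, predict their most common vote $\hat y^t$, and receive $Y^t$
\IF{$\hat y^t\notin Y^t$}
\STATE Store $(\tilde\x^t,Y^t)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mistake Bound Analysis}
\begin{theorem}[Mistake Bound With Nearly Quadratic Memory]\label{thm:halving}
For every annotator with $\rho<1$, Algorithm~\ref{alg:halving} satisfies
\[
M_A\le K^2d\ln\frac{17}\gamma,\qquad \E[M]\le\frac{K^2d}{1-\rho}\ln\frac{17}\gamma .
\]
For fixed $K$, it uses $O(d^2\log^2(2/\gamma))$ bits.
\end{theorem}
Appendix~\ref{app:halving} contains the proof. The algorithm takes exponential time, and we use it only as a benchmark for memory.

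\subsection{Memory Lower Bound Analysis}
Our main result says that, once the annotator may be slightly biased, the memory of Algorithm~\ref{alg:halving} is essentially unavoidable.

\begin{theorem}[Memory Lower Bound Under Nearly Uniform Distractors]\label{thm:main}
For every $K\ge3$ and $0<\epsilon\le1$ there is a constant $C$ with the following property. Let $2\le s\le K-1$, $d\ge3$ and $C\ln d\le k\le d^{1/5}$. Consider any learner with
\[
S\le\frac{d^2}{Ck^8}
\]
bits of memory. Then there are a target $W^*$, an $(s,\epsilon)$-uniform annotator, and an environment that presents at most $e^k$ instances of margin $1/(C\sqrt d)$, such that
\[
\E[M]\ge\E[M_A]\ge e^k/C .
\]
\end{theorem}
Appendix~\ref{app:main} contains the proof. Taking $k$ to be a large multiple of $\ln d$ shows that a polynomial mistake bound requires $\Omega(d^2/\log^8d)$ bits. The same is true of a bound of the form $\mathrm{poly}(d)\sqrt T$. For $0<\alpha\le1$, a learner with $d^{2-\alpha}$ bits can be forced to make $\exp(\Omega(d^{\alpha/8}))$ mistakes.

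The theorem does not restrict the form of the predictor or of the update. It applies to Max Perceptron and Max Pegasos with up to $d^{1-\alpha}$ bits per weight. It also applies if they are extended by soft disambiguation, momentum, hidden layers or a replay buffer, provided that the total memory is at most $d^{2-\alpha}$. On the sequences of the theorem, $W^*/\gamma$ has zero max prediction hinge loss, while a linear learner pays at least $M_A$. So these algorithms also have no regret bound of the form $\mathrm{poly}(d)\sqrt T$ for that loss.

\begin{corollary}[Ambiguity Threshold for Nearly Linear Memory]\label{cor:threshold}
Consider all annotators with ambiguity degree at most $\rho$. If $\rho<1/(K-1)$, a learner with $O(Kd\log(2d/\gamma))$ bits achieves
\[
\E[M]\le\frac8{\gamma^2(1-(K-1)\rho)}.
\]
If $\rho>1/(K-1)$, the lower bound of Theorem~\ref{thm:main} holds with $C$ depending on $K$ and $\rho$.
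\end{corollary}
Appendix~\ref{app:cor} contains the proof.

\subsection{Outline of the Lower Bound}
The environment does not choose the candidate sets, and fresh random sets eventually reveal the true labels. The full transcript is therefore informative, and we must show that the learner cannot retain this information. There are four steps.

First, we construct a joint distribution of a score vector $\xi$ and a nearly uniform candidate set $Y$ for which $\E[\xi\mid Y]$ does not depend on $Y$. We draw a pool of Gaussian instances with fixed candidate sets, and plant a target that gives them hidden scores from this distribution. Since the conditional means agree, the distribution of the target changes only slowly when the pool is perturbed.

Second, we define an \emph{ideal process}. It chooses both the instance and the candidate set from the pool and the learner's state, without looking at the target. We want it to cause mistakes. We also want its candidate set to be nearly uniform when conditioned on the target, the instance and the current state. This conditioning omits the pool and the earlier examples.

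Third, we obtain such a process from a minimax theorem. It is enough to defeat one test of near-uniformity at a time. We show that a given test can be defeated for all pools outside a set of measure $\exp(-\Omega(d^2/k^8))$. This is small enough for a union bound over the states of the learner.

Finally, the real environment discards the pool. It samples from the conditional distribution of the ideal process given the target and the state. After a tiny correction, its candidate sets are fresh samples from a legitimate annotator. At every step, the target and the state still have almost the same joint distribution as in the ideal process.

\section{Conclusion}
A learner with one weight matrix can handle uniform distractors. After an arbitrarily small instance-dependent change in their probabilities, a polynomial mistake bound requires nearly quadratic memory. Success on the uniform benchmark therefore gives no worst-case guarantee for nearby annotators, and no change to the update rule of Max Perceptron can restore one.

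The lower bound needs instances that adapt to the learner's state. It does not cover independent instances or learners whose state is secret, and these cases remain open. The error rate that it forces is a small constant depending on $K$ and $\epsilon$. We have not optimized the exponent $8$.

\appendix

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
Rounding moves an instance by at most $\gamma/4$ and does not increase its norm. So $\tilde\x^t$ has margin $\gamma/2$ and true label $y^t$. Also $\|\mathbf b(Y)\|^2=s+(s-1)^2/(K-s)\le s^2$, so each update has norm at most $K$. We regard rounds after the environment stops as zero updates.

Given the past and $\x^t$, the expected update is $\tilde\x^t(\e_{y^t}-\e_{\hat y^t})^\top$. Its inner product with $W^*$ is at least $\frac\gamma2\mathbb I_{\{\hat y^t\ne y^t\}}$. Its inner product with $W^t$ is at most zero. Summing over $t$ gives
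\[
\frac\gamma2\,\E[M]\le\E\langle W^*,W^{T+1}\rangle\le\big(\E\|W^{T+1}\|^2\big)^{1/2}\le K\sqrt T .
\]
Each weight is a multiple of $\gamma/(4\sqrt d\,(K-s))$ and has absolute value at most $KT$. This gives the memory bound. \qed

\section{Proof of Theorem~\ref{thm:halving}}\label{app:halving}
Let $W\in\cW$ be nearest to $W^*$. Each score of $W$ on $\tilde\x^t$ is within $\gamma/4$ of the corresponding score of $W^*$ on $\x^t$. So $W$ always votes for $y^t$ and is never removed. Each stored example removes at least a $1/K$ fraction of the remaining matrices. Hence $M_A\le K\ln|\cW|$, and Eq.~(\ref{eq:two}) bounds $\E[M]$. Only the list is kept between rounds, and each entry takes $O(d\log(2/\gamma)+K)$ bits. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\cF$ be the family of subsets of $[K]$ of size $s$, and let $n=d-2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K$ and $\epsilon$. We choose $C$ last. Since $C\ln d\le k\le d^{1/5}$, we may assume that $k$ and $n$ are as large as needed.

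\subsection{A Distribution With Equal Conditional Means}
\begin{lemma}\label{lem:balanced}
Let $\beta=\epsilon/8$. There are a vector $z\in\R^K$, a number $\kappa\in(0,1]$ and a finitely supported distribution $\pi$ of pairs $(\xi,Y)\in\R^K\times\cF$ with these properties.
\begin{enumerate}
\item We have $\|z\|\le1$ and $\|\xi-z\|\le1$. The largest coordinate of $\xi$ exceeds the others by at least $3\kappa$.
\item Given $\xi$, the set $Y$ ranges over all members of $\cF$ that contain $\argmax_c\xi_c$. Their probabilities differ by factors of at most $\frac{1+\beta}{1-\beta}$.
\item Every $Y\in\cF$ has positive probability, and $\E[\xi\mid Y]=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=4/\beta$ and $z_c=-D^{-2c}/2$. For a label $y$ and signs $\omega\in\{\pm1\}^{[K]\setminus\{y\}}$, define
\[
\xi(y,\omega)=z+D^{-y}\Big(D^{-y}\e_y+\frac1\beta\sum_{c\ne y}\omega_cD^{-c}\e_c\Big).
\]
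These vectors are distinct. Coordinate $y$ equals $D^{-2y}/2$. A coordinate $c>y$ is at most $D^{-2y}/4$, and a coordinate $c<y$ is at most $-D^{-2c}/4$. So $y$ is the unique largest coordinate.

For $Y\in\cF$ containing $y$, give the pair $(\xi(y,\omega),Y)$ probability proportional to
\[
D^y\Big(1-\frac\beta{s-1}\sum_{c\in Y\setminus\{y\}}\omega_c\Big).
\]
The factor in parentheses lies in $[1-\beta,1+\beta]$, which gives property~2. Multiply this weight by $\xi(y,\omega)-z$ and average over $\omega$. The result is
\[
D^{-y}\e_y-\frac1{s-1}\sum_{c\in Y\setminus\{y\}}D^{-c}\e_c .
\]
These vectors sum to zero over $y\in Y$, which gives property~3. Finally, scale $z$ and all the vectors $\xi$ by a common small factor and choose $\kappa$ small. This gives property~1. \qed
\end{proof}

Let $p=\min_c\Pr_\pi(c\notin Y)$. It is positive because $s<K$. We fix the parameters
\begin{gather*}
\theta=\min\Big\{\beta,\frac p{14}\Big\},\qquad \delta=e^{-k},\qquad \sigma=\frac\kappa{36\sqrt k},\qquad L=\frac{24\sqrt K\,k}\sigma,\\
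\eta=\frac\theta{8L},\qquad h=\frac{\eta^2}k,\qquad N=\Big\lfloor\frac{\sigma^2n}{2|\cF|}\Big\rfloor,\qquad m=N|\cF| .
\end{gather*}
Thus $\eta^2=\Theta(k^{-3})$, $h=\Theta(k^{-4})$ and $N=\Theta(n/k)$. In particular, $\eta^2n=\Omega(n^{2/5})$ is large. Let $\cN$ be a $1/n$-net of the ball of radius $2$ in $\R^n$, contained in that ball, with $|\cN|\le(5n)^n$.

\subsection{Gaussian Tools}
We use the following standard facts about a standard Gaussian vector $X$ with law $\mu$ \cite{Ledoux,BGL}.
\begin{enumerate}
\item[(G1)] If $F$ is $a$-Lipschitz, then $\E e^{F(X)-\E F(X)}\le e^{a^2/2}$ and $\Pr(|F(X)-\E F(X)|>r)\le2e^{-r^2/(2a^2)}$.
\item[(G2)] If $\mu(E)>0$, then $\Pr(\dist(X,E)\ge r)\le e^{-r^2/4}/\mu(E)$.
\item[(G3)] For a probability density $f$ relative to $\mu$, let $\Ent(f)=\int f\ln f\,d\mu$ and $I(f)=\int\|\nabla f\|^2/f\,d\mu$. Then $\Ent(f)\le I(f)/2$.
\item[(G4)] Along the Ornstein--Uhlenbeck semigroup, $\frac d{dt}\Ent(f_t)=-I(f_t)$, and $I(f_t)$ is non-increasing.
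\end{enumerate}

\begin{lemma}\label{lem:conc}
Let $X$ have independent $N(0,a/n)$ coordinates, where $0<a\le1$. If $F>0$ and $\ln F$ is $L$-Lipschitz, then
\[
\Pr\big(|\ln F(X)-\ln\E F(X)|>\theta/4\big)\le2e^{-\eta^2n/(2a)}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality and (G1), $0\le\ln\E F-\E\ln F\le L^2/(2n)\le\theta/8$. Now apply the tail bound in (G1) with $r=\theta/8=L\eta$. \qed
\end{proof}

A \emph{pool} is an $m\times n$ matrix whose rows are indexed by pairs $(i,Y)\in[N]\times\cF$. The rows with first index $i$ form \emph{block} $i$, and a subscript $-i$ means that this block is deleted. From now on, $\mu$ is the law of a pool with independent $N(0,1/n)$ entries. Let $H$ and $Z$ be independent samples from $\mu$, and set
\[
G=\sqrt{1-h}\,H+\sqrt h\,Z .
\]
Then $G$ also has law $\mu$. The next lemma gains a factor of $hN$ in the exponent for sets that are stable under this noise.

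\begin{lemma}\label{lem:sections}
Let $A$ and $B$ be measurable sets of pools. Suppose that $\Pr(G\in B\mid G_{-i})\le e^{-\lambda}$ for every $i$ and every $G_{-i}$. Suppose also that $\Pr(G\in B\mid H)\ge1/2$ whenever $H\in A$. Then
\[
\mu(A)\le\exp\big(-hN(\lambda/2-\ln2)\big).
\]
\end{lemma}
\begin{proof}
Assume $\mu(A)>0$. Let $f_0=\mathbb I_A/\mu(A)$, so that $\Ent(f_0)=\ln(1/\mu(A))$. Let $\nu$ be the law of $G$ given $H\in A$. Rescale the coordinates to have unit variance. The density of $\nu$ is then $f_t$, where $e^{-2t}=1-h$. Since $t\ge h/2$, (G4) gives $I(f_t)\le2\Ent(f_0)/h$.

Let $\nu^{(i)}$ be obtained from $\nu$ by replacing block $i$ with an independent Gaussian block. Apply (G3) to block $i$ with the other blocks fixed, integrate, and sum over $i$. This gives
\[
\sum_{i=1}^N\mathrm{KL}(\nu\,\|\,\nu^{(i)})\le\frac12I(f_t)\le\frac1h\ln\frac1{\mu(A)} .
\]
On the other hand, $\nu(B)\ge1/2$ and $\nu^{(i)}(B)\le e^{-\lambda}$. By data processing, each term on the left is at least $\lambda/2-\ln2$. \qed
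\end{proof}

\subsection{The Random Target}
For each row $(i,Y)$, independently draw $\xi$ from $\pi(\cdot\mid Y)$ and set $\zeta_{i,Y}=\xi-z$. Let $\Xi$ be the $m\times K$ matrix with these rows, independent of $(H,Z)$. By Lemma~\ref{lem:balanced}, its rows have mean zero and norm at most one. Define
\[
V=G^\top\Xi+U\in\R^{n\times K}.
\]
Here, given $(H,Z,\Xi)$, the rows of $U$ are independent centered Gaussian vectors with covariance
\[
\Sigma=\sigma^2I_K-\Xi^\top\Xi/n .
\]
Since $m\le\sigma^2n/2$, we have $\frac{\sigma^2}2I_K\preceq\Sigma\preceq\sigma^2I_K$. Unconditionally, the entries of $V$ are independent $N(0,\sigma^2)$ variables. The score vector of $v\in\cN$ will be $z+V^\top v$.

For a bounded measurable $f$, write $Pf(G)=\E[f(V)\mid G]$. Note that $\E[f(V)\mid H]=\E[Pf(G)\mid H]$.

\begin{lemma}\label{lem:lip}
If $f$ takes values in $[\delta,3]$, then $\ln Pf$ is $L$-Lipschitz.
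\end{lemma}
\begin{proof}
Fix $G$ and a direction $\Delta\in\R^{m\times n}$. The law of $V$ is a finite mixture of nondegenerate Gaussians. Differentiating their densities gives
\[
\partial_\Delta Pf(G)=\E[f(V)\,R],\qquad R=\langle U\Sigma^{-1},\Delta^\top\Xi\rangle .
\]
Given $\Xi$, the variable $R$ is a centered Gaussian with variance at most $2\|\Delta^\top\Xi\|^2/\sigma^2$.

Each entry of $\Delta^\top\Xi$ is a weighted sum of independent mean-zero variables in $[-1,1]$, with weights given by a column of $\Delta$. By symmetrization and Khintchine's inequality, its $L^k$ norm is at most $2\sqrt k$ times the norm of that column. Minkowski's inequality in $L^{k/2}$ then bounds the $L^k$ norm of $\|\Delta^\top\Xi\|$ by $2\sqrt{kK}\,\|\Delta\|$. Hence
\[
(\E|R|^k)^{1/k}\le2\sqrt{2K}\,k\,\|\Delta\|/\sigma .
\]
Since $\delta\le f\le3$, the $L^{k/(k-1)}$ norm of $f(V)$ is at most $(3/\delta)^{1/k}Pf(G)\le3e\,Pf(G)$. H\"older's inequality now gives $|\partial_\Delta Pf(G)|\le L\|\Delta\|\,Pf(G)$. \qed
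\end{proof}

\subsection{Defeating One Test}
For $y\in[K]$, let $\cQ_y\subseteq\R^{\cF}$ be the following polyhedral cone. Its members are the nonnegative vectors $q$ that vanish on sets not containing $y$, and satisfy $q_Y\le(1+\epsilon)q_{Y'}$ whenever $y\in Y\cap Y'$. If coordinate $y$ of $z+V^\top v$ exceeds all others by at least $\kappa$, let $\cQ(V,v)=\cQ_y$. If no coordinate does, let $\cQ(V,v)=\{0\}$.

A \emph{test} is a measurable function $\phi:\R^{n\times K}\times\cN\times\cF\to[-1,1]$ such that
\[
\sum_Yq_Y\,\phi(V,v,Y)\le0\qquad\text{for all }V,\ v\text{ and }q\in\cQ(V,v).
\]
Thus a test has nonpositive expectation on legitimate examples. An \emph{error function} is a map $\ell:\cN\times\cF\to[0,1]$ with $\E_{Y\sim\pi}\ell(v,Y)\ge p$ for every $v$. For any randomized predictor, the probability that its prediction at $v$ lies outside $Y$ is an error function.

\begin{lemma}\label{lem:test}
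There is $\Lambda=\Omega(n^2/k^8)$ such that the following holds for every test $\phi$ and every error function $\ell$. For all pools $H$ outside a set of measure at most $e^{-\Lambda}$, some $(v,Y)\in\cN\times\cF$ satisfies
\begin{equation}\label{eq:good}
\ell(v,Y)-\frac1\delta\,\E[\phi(V,v,Y)\mid H]\ge\frac p2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi^+$ and $\phi^-$ be the positive and negative parts of $\phi$. Define
\begin{align*}
f_{v,Y}(V)&=\phi^+(V,v,Y)+\delta(1+p/2),\\
f'_{v,Y}(V)&=\phi^-(V,v,Y)+\delta(1+\ell(v,Y)).
\end{align*}
Both functions take values in $[\delta,3]$. Inequality~(\ref{eq:good}) says exactly that $\E[f_{v,Y}(V)\mid H]\le\E[f'_{v,Y}(V)\mid H]$. Let $A$ be the set of pools $H$ with $\|H\|\le2\sqrt m$ for which (\ref{eq:good}) fails for every pair. Let
\[
B=\Big\{G:\ \|G\|\le3\sqrt m,\ \text{ and }\ \ln\frac{Pf_{v,Y}(G)}{Pf'_{v,Y}(G)}>-\theta\ \text{ for all }(v,Y)\Big\}.
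\]
We verify the hypotheses of Lemma~\ref{lem:sections}.

\medskip\noindent\emph{Step 1: noise takes $A$ into $B$.}
Fix $H\in A$. By Lemma~\ref{lem:lip}, we may apply Lemma~\ref{lem:conc} with $a=h$ to each $Pf_{v,Y}$ and each $Pf'_{v,Y}$. Except with probability
\[
4|\cF|(5n)^ne^{-kn/2}\le1/4,
\]
all of them are within a factor $e^{\theta/4}$ of their expectations given $H$. In that case every log-ratio in the definition of $B$ exceeds $-\theta/2$. By Markov's inequality, $\sqrt h\,\|Z\|\le\sqrt m$ except with probability $h\le1/4$. Hence $\Pr(G\in B\mid H)\ge1/2$.

\medskip\noindent\emph{Step 2: an experiment with one block removed.}
Fix $i$ and $G_{-i}$. We may assume $\|G_{-i}\|\le3\sqrt m$, since otherwise $G\notin B$. Call $v\in\cN$ \emph{regular} if
\[
\big|\|v\|^2-1\big|\le\kappa/3\qquad\text{and}\qquad\|G_{-i}v\|\le6\sigma .
\]
For regular $v$, consider the following experiment, with expectation $\E_v$. Draw $(\xi,Y)\sim\pi$ and set $\zeta=\xi-z$. Independently draw $\Xi_{-i}$ as before. Then set
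\[
V=G_{-i}^\top\Xi_{-i}+v\zeta^\top+U',
\]
where the rows of $U'$ are conditionally independent centered Gaussians with covariance $\sigma^2I_K-(\Xi_{-i}^\top\Xi_{-i}+\zeta\zeta^\top)/n$. This experiment has two properties.
\begin{enumerate}
\item[(a)] Given $\xi$, the variables $Y$ and $V$ are independent.
\item[(b)] Given $Y$, the matrix $V$ has the same law as in the original model with $G_{-i}$ fixed, row $(i,Y)$ set to $v$, and the other rows of block $i$ drawn afresh.
\end{enumerate}
Property~(a) is immediate. For (b), each fresh row $(i,Y')$ adds Gaussian noise of covariance $\zeta_{i,Y'}\zeta_{i,Y'}^\top/n$ to every row of $V$. This cancels the corresponding term of $\Sigma$.

In the experiment,
\[
z+V^\top v-\xi=(\|v\|^2-1)\zeta+\Xi_{-i}^\top(G_{-i}v)+U'^\top v .
\]
The coordinates of the first term are at most $\kappa/3$ in absolute value. Each coordinate of the second or third term exceeds $\kappa/3$ in absolute value with probability at most
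\[
2\exp\big(-\kappa^2/(648\sigma^2)\big)=2e^{-2k},
\]
by Hoeffding's inequality and the Gaussian tail bound. So, except with probability $4Ke^{-2k}$, we have $\cQ(V,v)=\cQ_y$ for $y=\argmax_c\xi_c$.

Fix $(\xi,V)$ for which this holds. Since $\theta\le\beta$ and $\big(\frac{1+\beta}{1-\beta}\big)^2\le1+\epsilon$, the vector
\[
q_Y=\pi(Y\mid\xi)\big(1+\theta\,\mathrm{sign}\,\phi(V,v,Y)\big)
\]
belongs to $\cQ_y$. By (a) and the definition of a test, the conditional expectation of $\phi+\theta|\phi|$ is therefore nonpositive. It follows that $\E_v[\phi+\theta|\phi|]\le8Ke^{-2k}$. Using $\E_v[\ell(v,Y)]\ge p$ and $\theta\le p/14$, we obtain
\begin{align*}
\E_v\big[(1+\theta)f_{v,Y}-(1-\theta)f'_{v,Y}\big]
&\le8Ke^{-2k}+\delta\Big(\frac72\theta-\frac p2\Big)\\
&\le8Ke^{-2k}-\frac{p\delta}4\le0 .
\end{align*}
Hence there is a set $Y(v)\in\cF$ such that
\begin{equation}\label{eq:cavity}
\ln\frac{\E_v[f_{v,Y}\mid Y=Y(v)]}{\E_v[f'_{v,Y}\mid Y=Y(v)]}\le\ln\frac{1-\theta}{1+\theta}\le-2\theta .
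\end{equation}
The map $v\mapsto Y(v)$ depends on $G_{-i}$ but not on block $i$.

\medskip\noindent\emph{Step 3: the sections of $B$ are small.}
Let $g\sim N(0,I_n/n)$. Then $\E\|G_{-i}g\|^2\le9m/n\le4.5\sigma^2$, so $\|G_{-i}g\|\le5\sigma$ with probability at least $4/5$. Moving $g$ by $1/n$ changes this norm by at most $3\sqrt m/n\le\sigma$. Also, $\|g\|$ concentrates at $1$. So with probability at least $1/2$, the vector $g$ is within $1/n$ of a regular point. Therefore some $Y^*\in\cF$ has the following property: with probability at least $1/(2|\cF|)$, the vector $g$ is within $1/n$ of a regular $v$ with $Y(v)=Y^*$.

Now reveal row $(i,Y^*)$ of $G$. By (G2), except with probability $2|\cF|e^{-\eta^2n/4}$, it is within $\eta+1/n\le2\eta$ of such a point $v$. Fix the first such $v$ in some ordering of $\cN$, and let $G^v$ be $G$ with this row replaced by $v$.

The other rows of block $i$ are still independent Gaussians. By (b), the averages of $Pf_{v,Y^*}(G^v)$ and $Pf'_{v,Y^*}(G^v)$ over these rows are the numerator and denominator in (\ref{eq:cavity}). Apply Lemma~\ref{lem:conc} with $a=1$. Except with probability $4e^{-\eta^2n/2}$, both functions are within a factor $e^{\theta/4}$ of these averages. Passing from $G^v$ to $G$ changes each logarithm by at most $2L\eta=\theta/4$. Hence
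\[
\ln\frac{Pf_{v,Y^*}(G)}{Pf'_{v,Y^*}(G)}\le-2\theta+\frac\theta2+\frac\theta2=-\theta,
\]
and so $G\notin B$. We conclude that
\[
\Pr(G\in B\mid G_{-i})\le(2|\cF|+4)e^{-\eta^2n/4}\le e^{-\eta^2n/5}.
\]

Lemma~\ref{lem:sections} now gives $\mu(A)\le\exp(-hN\eta^2n/20)$, and $hN\eta^2n=\Theta(n^2/k^8)$. By (G1), the pools with $\|H\|>2\sqrt m$ have measure at most $2e^{-mn/2}$. Adding the two bounds proves the lemma. \qed
\end{proof}

\subsection{The Ideal Process}
Let $T=\lfloor pe^k/16\rfloor$. Append the round number to the learner's state. The resulting set $\cU$ of states has size at most $2^Se^k$. Since $S\le d^2/(Ck^8)$ and $k\le d^{1/5}$, a large enough $C$ gives
\begin{equation}\label{eq:union}
|\cU|\,e^{-\Lambda}\le1/2 .
\end{equation}

The process runs in steps $j=1,\dots,T$. A step either shows one example to the learner or is skipped, leaving the state unchanged. Let $u_j$ be the state before step $j$. Fix distinct numbers $\tau(j,u)\in[0,1]$. At step $j$ in state $u$, the point $v\in\cN$ is shown as the instance
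\[
\x(j,u,v)=\tfrac13\,(1,\tau(j,u),v)\in\R^d,
\]
which has norm at most one. The second coordinate will have zero weight in the target. Its only purpose is to make the final annotator a fixed function of the instance. Let $\ell_{j,u}(v,Y)$ be the probability that the learner, in state $u$, predicts outside $Y$ on this instance. This is an error function.

A \emph{selector} $\Gamma$ is a family of measurable functions $\Gamma_u(v,Y\mid H)\ge0$ with $\sum_{v,Y}\Gamma_u(v,Y\mid H)\le1$ for each $u$. The ideal process draws $(H,V)$ once and uses one selector at each step. It shows $(\x(j,u_j,v),Y)$ with probability $\Gamma_{u_j}(v,Y\mid H)$, and skips the step with the remaining probability. Selectors do not see $V$, so $u_j$ and $V$ are independent given $H$.

We choose the selectors inductively. Suppose those before step $j$ are fixed. For a selector $\Gamma$ and a family of tests $\phi=(\phi_u)_{u\in\cU}$, let
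\[
F(\Gamma,\phi)=\E\sum_{v,Y}\Gamma_{u_j}(v,Y\mid H)\Big(\ell_{j,u_j}(v,Y)-\frac1\delta\,\phi_{u_j}(V,v,Y)\Big).
\]
Given $\phi$, consider the selector that, in state $u$, picks a pair satisfying (\ref{eq:good}) for $\phi_u$ and $\ell_{j,u}$, and skips if there is none. By Lemma~\ref{lem:test} and (\ref{eq:union}), with probability at least $1/2$ such a pair exists for every $u$. Conditional independence then gives $F(\Gamma,\phi)\ge p/4$.

The selectors form a convex, weak-$*$ compact subset of a finite power of $L^\infty(\mu)$. The families of tests form a convex set. The function $F$ is affine in each argument and weak-$*$ continuous in $\Gamma$. Under these conditions, Fan's minimax theorem \cite{Fan} gives $\max_\Gamma\inf_\phi F=\inf_\phi\max_\Gamma F$. So a single selector has $F(\Gamma,\phi)\ge p/4$ for \emph{all} $\phi$. We use it at step $j$.

Taking $\phi=0$ shows that, with probability at least $p/4$, step $j$ produces a prediction outside the candidate set. Next, define
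\[
J_j(v,Y\mid V,u)=\E\big[\Gamma_{u_j}(v,Y\mid H)\mid V,\,u_j=u\big].
\]
Since $\ell_{j,u}\le1$ and $F(\Gamma,\phi)\ge0$, every family of tests satisfies
\[
\E\sum_{v,Y}J_j(v,Y\mid V,u_j)\,\phi_{u_j}(V,v,Y)\le\delta .
\]
By linear programming duality, the $\ell_1$ distance from a vector $a$ to a polyhedral cone $\cQ$ is
\[
\dist_1(a,\cQ)=\max\{\psi\cdot a:\ \|\psi\|_\infty\le1,\ \psi\cdot q\le0\text{ for all }q\in\cQ\}.
\]
Only finitely many cones occur, so maximizers and nearest points can be chosen measurably. Taking the maximizers as the tests, we obtain
\begin{equation}\label{eq:close}
\E\sum_v\dist_1\big(J_j(v,\cdot\mid V,u_j),\,\cQ(V,v)\big)\le\delta .
\end{equation}

\subsection{The Real Environment}
Consider a second process. It draws $V$, and at step $j$ in state $u$ it shows $(\x(j,u,v),Y)$ with probability $J_j(v,Y\mid V,u)$. The learner's next state depends only on its current state, the example and fresh random bits. By induction on $j$, the joint law of $V$, the state before step $j$ and the outcome of that step is the same as in the ideal process. So the second process also satisfies (\ref{eq:close}), and each step causes a mistake with probability at least $p/4$.

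We now correct this process. For each $v$, replace $J_j(v,\cdot\mid V,u)$ by a nearest point of $\cQ(V,v)$ in $\ell_1$ distance. If the total mass over all $(v,Y)$ then exceeds one, normalize it. Call the result $J^*_j$. Normalization preserves membership in the cones and at most doubles the total $\ell_1$ change. The \emph{real process} uses $J^*_j$ in place of $J_j$.

Run the second process and the real process with the same $V$, and couple them optimally as long as they agree. By (\ref{eq:close}), they first differ at any given step with probability at most $2\delta$. So each step of the real process adds to $M_A$ with probability at least
\[
p/4-2T\delta\ge p/8 .
\]
Thus $\E[M_A]\ge pT/8$. By Markov's inequality, $\Pr(\|V\|^2>n)\le K\sigma^2\le p/16$. Since $M_A\le T$, we can fix a matrix $V$ with $\|V\|^2\le n$ for which
\[
\E[M_A\mid V]\ge pT/16\ge e^k/C .
\]

It remains to check that the real process for this $V$ follows the protocol. Let $W^*$ be the matrix with first row $z^\top$, second row zero and remaining rows $V$, all divided by $\sqrt d$. Then $\|W^*\|\le1$, and the score vector of $\x(j,u,v)$ is $(z+V^\top v)/(3\sqrt d)$.

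The environment presents $\x(j,u,v)$ with probability $\sum_YJ^*_j(v,Y\mid V,u)$. This is positive only if $\cQ(V,v)\ne\{0\}$, so every presented instance has margin $\kappa/(3\sqrt d)$. For such an instance, define $q(\cdot\mid\x(j,u,v))$ by normalizing $J^*_j(v,\cdot\mid V,u)$. This is well defined because the instance determines $(j,u,v)$. On all other instances, let the annotator be exactly uniform. By the definition of the cones, $q$ is $(s,\epsilon)$-uniform. There are at most $T\le e^k$ rounds, and the theorem follows. \qed

\section{Proof of Corollary~\ref{cor:threshold}}\label{app:cor}
Suppose $\rho<1/(K-1)$. By a union bound, $Y^t=\{y^t\}$ with probability at least $1-(K-1)\rho$. Round the instances as in Algorithm~\ref{alg:debiased}. Make the usual multiclass Perceptron update whenever $Y^t$ is a singleton other than $\{\hat y^t\}$. After $r$ updates, $\langle W^*,W\rangle\ge r\gamma/2$ and $\|W\|^2\le2r$, so $r\le8/\gamma^2$. Each wrong prediction triggers an update with probability at least $1-(K-1)\rho$, which gives the mistake bound. Each weight takes $O(\log(2d/\gamma))$ bits.

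If $\rho>1/(K-1)$, apply Theorem~\ref{thm:main} with $s=2$ and $\epsilon=\min\{1,(K-1)\rho-1\}$. The resulting annotator has ambiguity degree at most $(1+\epsilon)/(K-1)\le\rho$. \qed

\end{document}
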